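# Publishing Many Columns with Semantic k-Anonymity and Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li and Li showed that one column of a table can be published with both semantic k-anonymity and (ε, δ)-differential privacy. When their method is applied to several columns, the joint release loses semantic k-anonymity. Anonymizing whole tuples restores it, but the error can then be exponential in the number of columns. In this paper, we show that for columns with finite domains, both guarantees can hold for the joint release with error $k\cdot\mathrm{poly}(N)\cdot\epsilon^{-1}\ln(2/\delta)$, where $N$ is the sum of the sizes of the column domains. The bound holds with probability one on every dataset, and no absent value is published. For $c$ binary columns, we show that semantic k-anonymity forces error $\Omega(k\sqrt c)$, while every algorithm whose crowds are fixed independently of the data has error $2^{\Omega(c)}$. Our algorithm is not computationally efficient, and the polynomial has high degree.

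## 1. INTRODUCTION

Algorithmic privacy notions constrain how a release responds to changes in its input. Differential privacy [12] limits the response to any change of one record, but its (ε, δ) version tolerates rare failures. To complement it, Li and Li [19] introduced *semantic k-anonymity*: each record can either be deleted, or be replaced by any one of $k-1$ other records, without changing the output distribution at all.

Their main theorem [19, Theorem 5] gives a noisy count matrix that satisfies both notions for one frequency table. For high-dimensional data, they split the attributes into columns and publish each column with this matrix. The joint release remains differentially private [19, Theorems 6 and 7]. As they point out, however, it need not satisfy semantic k-anonymity.

Later work has greatly improved the accuracy available under differential privacy alone. To our knowledge, the methods known to provide semantic k-anonymity still divide the tuples into disjoint classes and release information about the sizes of the large classes. A fixed division of this kind cannot preserve many columns at once.

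**Contributions & Organization.** We extend the theorem of Li and Li from one column to any collection of columns with finite domains, overlapping or not.

First, we show that fixed crowds are exponentially costly. For $c$ binary columns, every $(k,0)$-crowd-blending algorithm [14] has error at least $(k-1)2^{c-2}$. The error remains exponential if the algorithm is chosen at random.

Second, we show that every semantically k-anonymous algorithm has error $\Omega(k\sqrt c)$ for these columns.

Third, and mainly, we construct an algorithm whose entire output satisfies both notions, with error linear in $k$, polynomial in the total size of the column domains, and independent of the number of records (Theorem 3). For $c$ binary columns and fixed ε and δ, the optimal error is therefore $k\,c^{\Theta(1)}$.

The result concerns what is achievable in principle. The algorithm uses exhaustive search, its constants are large, and for a few columns the earlier methods are more accurate.

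Section 2 reviews the privacy notions, and Section 3 gives the lower bounds. Section 4 states the main theorem. Section 5 reduces it to a two-player game, which is solved in Section 6. Sections 7 and 8 discuss related and future work.

## 2. EXISTING PRIVACY NOTIONS

### 2.1 Columns and Counts

A dataset $D$ is a finite multiset of tuples, whose members we call *records*. We write $D+t$ and $D-t$ for adding and removing one copy of $t$. Throughout, $k\ge2$ is an integer.

A *columnization* is a list of $c$ sets of attributes, called columns. We assume that it is fixed in advance and that each column has finitely many possible values. A *cell* is a column together with one of its non-null values. Let $N\ge1$ be the number of cells.

The *pattern* of a tuple is the vector in $\{0,1\}^N$ indicating the cells in which it falls. Let $U$ be the number of possible patterns. Then $U\le2^N$, and $U\le(N+1)^{c^*}$ if each tuple is non-null in at most $c^*$ columns. The *count vector* $x(D)$ is the sum of the patterns of the records of $D$.

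Publishing all columns amounts to publishing a vector $y$ of $N$ nonnegative integers. An algorithm has *error* at most $T$ if, for every $D$, we have $\|y-x(D)\|_\infty\le T$ with probability at least $2/3$. In that case, two datasets with the same output distribution have count vectors within distance $2T$.

By *$c$ binary columns* we mean that tuples range over $\{0,1\}^c$, each attribute is a column, and 0 is the null value. Here $N=c$ and $U=2^c$.

### 2.2 Algorithmic Privacy

We use the probabilistic form of differential privacy, as in [19]. It implies the more common additive form.

**DEFINITION 1 ((ε, δ)-DIFFERENTIAL PRIVACY).** *Algorithm $A$ is (ε, δ)-differentially private if, whenever $D'$ is obtained from $D$ by adding, removing or replacing one record, an output $S$ drawn from $A(D)$ satisfies*
$$e^{-\epsilon}\le\frac{\Pr[A(D')=S]}{\Pr[A(D)=S]}\le e^{\epsilon}$$
*with probability at least $1-\delta$.*

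Write $A(D)\equiv A(D')$ when the two output distributions are equal.

**DEFINITION 2 (SEMANTIC k-ANONYMITY [19]).** *Algorithm $A$ is semantically k-anonymous if, for every $D$ and every record $t$ of $D$, either $A(D)\equiv A(D-t)$, or at least $k-1$ records $s$ of $D-t$ satisfy $A(D)\equiv A(D-t+s)$.*

The crowd in which $t$ hides may depend on $D$. The next notion removes this freedom.

**DEFINITION 3 ((k, 0)-CROWD-BLENDING [14]).** *Tuples $t$ and $s$ blend if $A(G+t)\equiv A(G+s)$ for every dataset $G$. Algorithm $A$ is (k, 0)-crowd-blending if, for every $D$ and every record $t$ of $D$, either $A(D)\equiv A(D-t)$, or $t$ blends with at least $k$ records of $D$, itself included.*

Blending is an equivalence relation. The k-DGS algorithm of [19] satisfies Definition 3. So does their noisy count matrix, applied to whole tuples after any fixed recoding.

## 3. LIMITS ON ACCURACY

### 3.1 Why Existing Methods Cannot Publish Many Columns

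Separate publication already fails for two columns. Suppose that values $a$ and $b$ each occur exactly $k$ times, and occur together only in record $t$. Under the matrix of [19], both may appear in the output. If $t$ is deleted or replaced by another record, one of them has count $k-1$ and can never appear. Definition 2 is thus violated.

Crowd-blending algorithms avoid this problem at an exponential price.

**THEOREM 1.** *Consider $c$ binary columns.*

*(a) Every (k, 0)-crowd-blending algorithm has error at least $(k-1)2^{c-2}$.*

*(b) Suppose that such an algorithm is drawn at random, independently of the data, and that the success probability 2/3 includes this draw. Then the error is $\Omega(2^{c/4}/\sqrt c)$ as $c\to\infty$.*

PROOF. If two distinct tuples blend, then $n$ copies of one give the same output distribution as $n$ copies of the other, for every $n$. The error is then unbounded. Otherwise, take $k-1$ copies of every tuple. All records can be deleted one by one without changing the output distribution. The counts fall from $(k-1)2^{c-1}$ to 0, which proves (a). For (b), see the appendix. □

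### 3.2 A Bound for All Algorithms

Some growth with the number of columns is unavoidable. We use the classical discrepancy bound for Hadamard matrices [3].

**THEOREM 2.** *For $c$ binary columns, every semantically k-anonymous algorithm has error at least $\lfloor k/2\rfloor\sqrt c/9$.*

PROOF. Let $g>c/2$ be the largest power of two not exceeding $c$. Let $M$ be a $g\times g$ Hadamard matrix whose first row is all ones. Form $g$ tuples from its columns by changing $-1$ to 0 and padding with zeros. Let $D$ contain $\lfloor k/2\rfloor$ copies of each.

Among the datasets on these tuples with the same output distribution as $D$, choose $D'$ with the fewest records and, subject to this, the largest sum of squared multiplicities. We claim that every multiplicity in $D'$ is 0 or at least $k$.

Otherwise, apply Definition 2 to a tuple $t$ of least positive multiplicity. Deletion would contradict the minimality of $D'$. Since $D'-t$ has at most $k-2$ copies of $t$, some permitted replacement is a different tuple. That replacement increases the sum of squares, which is again a contradiction.

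Let $v$ be the difference between the multiplicity vectors of $D'$ and $D$. By the claim, $|v_i|\ge\lfloor k/2\rfloor$ for all $i$. Put $\Delta=x(D')-x(D)$. Then $(Mv)_j=2\Delta_j-\Delta_1$. If the error is at most $T$, we obtain
$$6T\ge\|Mv\|_\infty\ge\|Mv\|_2/\sqrt g=\|v\|_2\ge\lfloor k/2\rfloor\sqrt{c/2}.\qquad\square$$

## 4. A FRAMEWORK FOR PUBLISHING ALL COLUMNS

For the rest of the paper, set
$$d=N+1,\qquad u=\lceil\log_2(2dU)\rceil,\qquad\lambda=24du.$$
We have $u\ge2$ and $u=O(\min\{N,\ c^*\log 2N\})$.

**THEOREM 3 (MAIN THEOREM).** *Fix a columnization with $N$ cells, an integer $k\ge2$, and parameters $0<\epsilon\le1$ and $0<\delta<1$. There is an algorithm that publishes all columns and has the following properties.*

*(a) Its entire output is semantically k-anonymous.*

*(b) It is (ε, δ)-differentially private.*

*(c) For every dataset $D$, with probability one, every cell $j$ satisfies $x_j(D)-T\le y_j\le x_j(D)$, where*
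$$T=O\!\left(\frac{kN^5u^6}{\epsilon}\ln\frac{2N}{\delta}\right).$$

By (c), each published column is a sub-multiset of the true column. For $c$ binary columns, $T=O(kc^{11}\epsilon^{-1}\ln(2c/\delta))$, in contrast with Theorem 1.

The algorithm computes a deterministic, semantically k-anonymous rounding $z(D)$ of the count vector and then adds noise. Constructing $z$ raises two challenges.

The first is drift. Definition 2 applies again after each replacement, so it ties $D$ to datasets that are many replacements away. All of these must have nearly the same counts. We treat this as a game.

The second is consistency. Chains of replacements that start at different datasets may meet, and the dataset where they meet can have only one output. We therefore require many acceptable replacements at each step, and share them among the competing outputs with the Lovász Local Lemma.

## 5. ANONYMOUS ROUNDING AND NOISY COUNTS

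Our algorithm sees only the patterns of the records, so we now regard a dataset as a multiset of patterns. Write $D(p)$ for the multiplicity of $p$.

A pattern is *heavy* if $D(p)\ge k$, and *light* if $1\le D(p)<k$. A record is heavy or light according to its pattern. The *mass* of a set $O$ of patterns in $D$ is $\sum_{p\in O}\min\{k,D(p)\}$. A dataset is *large* if it has at least $\lambda$ heavy patterns or total mass at least $2k\lambda$. Otherwise it is *small*.

### 5.1 The Replacement Game

**DEFINITION 4 (REPLACEMENT GAME).** *A position is a dataset $D$. A move has three steps.*

1. *The adversary removes a light record $t$, leaving $G=D-t$.*
2. *The curator offers a set of patterns present in $G$, whose mass in $G$ is at least $k\lambda$.*
3. *The adversary picks an offered pattern $s$. The new position is $G+s$.*

*Play stops if no light record remains, and may otherwise continue forever.*

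Heavy patterns stay heavy during play, and absent patterns stay absent. Let $\rho=10^8kd^3u^6$.

**THEOREM 4.** *From every large position $D_0$, the curator has a strategy that always provides a legal offer, and under which every position $D$ is large and satisfies $\|x(D)-x(D_0)\|_\infty\le\rho$.*

The proof is given in Section 6.

### 5.2 From the Game to a Rounding

Let $W=d(2\rho+1)=O(kN^4u^6)$.

**THEOREM 5.** *There is a deterministic, semantically k-anonymous algorithm $z$, with values in $\mathbb Z^N$, such that $x_j(D)-W<z_j(D)\le x_j(D)$ for all $D$ and $j$.*

PROOF. A heavy record can be replaced by any of the other records with its pattern, of which there are at least $k-1$. We therefore need to consider only light records.

*Small datasets.* Let $z(D)$ be the count vector of the heavy records. This omits fewer than $2k\lambda\le W$ records. Deleting a light record keeps $D$ small and leaves $z(D)$ unchanged.

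*Safe boxes.* For $0\le i\le N$, let grid $i$ be the partition of $\mathbb Z^N$ into boxes $\prod_j[a_j,a_j+W)$ with all $a_j\equiv i(2\rho+1)\pmod W$. A box $Q$ is *safe* for $D$ if the curator can play from $D$ so that all positions, including $D$, are large and have count vectors in $Q$.

Every large $D$ has a safe box. Indeed, each interval $[x_j(D)-\rho,\ x_j(D)+\rho]$ is cut by at most one grid. There are $N$ intervals and $N+1$ grids, so some grid cuts none of them, and Theorem 4 applies.

Suppose that every dataset is given a label $\sigma(D)\in\{0,\dots,N\}$. For large $D$, select its safe box in grid $\sigma(D)$ if there is one, and otherwise its safe box in the lowest-numbered grid that has one. Let $z(D)$ be the lowest corner of the selected box. The accuracy claim holds for any labels.

*Choosing the labels.* Fix $n\ge1$. Call $(G,Q)$ *relevant* if $G$ has $n-1$ records and $Q$ is safe for some $G+t$ in which $t$ is light. For such a pair, let $O(G,Q)$ be the set of patterns $s$ present in $G$ for which $Q$ is safe for $G+s$. This set contains the curator's answer to the removal of $t$, so its mass in $G$ is at least $k\lambda$.

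Label the finitely many datasets of size $n$ independently and uniformly. For a relevant pair with $Q$ in grid $i$, put
$$X_{G,Q}=\sum_{s\in O(G,Q)}\frac{\min\{k,G(s)\}}{k}\,\mathbf 1[\sigma(G+s)=i].$$
The terms are independent and lie in $[0,1]$, and the mean of the sum is at least $\lambda/d=24u$. Such a sum is at most half its mean $\mu$ with probability at most $e^{-\mu/8}$, by the Chernoff bound. Hence $\Pr[X_{G,Q}<1]\le e^{-3u}$.

The Local Lemma [3] states that if each of finitely many events has probability at most $p$, each is mutually independent of all but $M$ of the others, and $ep(M+1)\le1$, then with positive probability none occurs.

Here an event $X_{G,Q}<1$ uses at most $U$ labels. Each label is used by at most $U$ datasets $G$, and each $G$ has at most $dU$ relevant boxes. Thus $M+1\le dU^3\le2^{3u}/8$, and the lemma applies. For each $n$, fix labels with $X_{G,Q}\ge1$ for all relevant pairs.

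*Anonymity.* Let $t$ be a light record of a large dataset $D$, let $Q$ be the box selected for $D$, and put $G=D-t$. The pair $(G,Q)$ is relevant. Since $X_{G,Q}\ge1$, at least $k$ records $s$ of $G$ are such that $Q$ is safe for $G+s$ and belongs to grid $\sigma(G+s)$. For each of them, $z(G+s)=z(D)$. □

For each $n$, the game has finitely many positions. The safe boxes and the labels can therefore be computed by finite search.

### 5.3 Adding Noise

The last step is a noisy count matrix with truncated geometric noise, as in [11], shifted so that it never increases a count.

PROOF OF THEOREM 3. Let $q_j=\lfloor z_j(D)/W\rfloor$. Changing one record changes $x_j$ by at most 1, hence $z_j$ by at most $W$, and hence $q_j$ by at most 1. Set
$$r=e^{-\epsilon/(2N)},\qquad h=\left\lceil\frac{2N}{\epsilon}\ln\frac{2N}{\delta}\right\rceil,$$
so that $r^h\le\delta/(2N)\le1/2$. Draw independent $\eta_j\in\{0,\dots,4h\}$ with $\Pr[\eta_j=i]$ proportional to $r^{|i-2h|}$, and publish
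$$y_j=W\max\{0,\ q_j-\eta_j\}.$$

The output distribution depends only on $z(D)$, which gives (a). Theorem 5 gives (c) with $T=(4h+2)W$.

For (b), each $\eta_j$ falls outside $[h,3h]$ with probability at most $r^h$. So with probability at least $1-\delta$, none does. Fix an output obtained in this way, and a cell whose value $q'_j$ on the neighboring dataset differs from $q_j$.

If $y_j>0$, its probabilities under the two datasets are those of two adjacent noise values, and their ratio is $r^{\pm1}$.

If $y_j=0$, then $g=\min\{q_j,q'_j\}\le3h$. The two probabilities are $\Pr[\eta_j\ge g]$ and $\Pr[\eta_j\ge g+1]$. Both equal 1 if $g<0$. Otherwise $\Pr[\eta_j=g+i]\ge r^i\Pr[\eta_j=g]$ for $1\le i\le h$, so
$$1\le\frac{\Pr[\eta_j\ge g]}{\Pr[\eta_j\ge g+1]}\le1+\frac{1-r}{r(1-r^h)}\le1+2(r^{-1}-1)\le r^{-2}.$$
Multiplying over the cells gives a ratio between $e^{-\epsilon}$ and $e^{\epsilon}$. □

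## 6. WINNING THE REPLACEMENT GAME

The curator can compensate for removed records with copies of heavy patterns, as long as the convex hulls of the two sets meet. It therefore tries to create heavy patterns in every halfspace from which many records are removed.

Creating a heavy pattern itself shifts the counts. To absorb this shift, the curator uses only patterns that are small linear combinations of recently removed records. Roughly half or more of the removed records are of this kind, and the others are handled recursively.

### 6.1 Making a Pattern Heavy

A *pool* is a set of light patterns that together hold between $k\lambda+1$ and $k\lambda+k-1$ records. If a list of light patterns holds more than $k\lambda$ records, then its shortest prefix with this property is a pool. Let $\tau=4k\lambda u$.

**LEMMA 1.** *Given a pool $P$, the curator can offer subsets of $P$ until a pattern of $P$ becomes heavy, so that at all times:*

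- *the initial number of records in $P$, plus the number of moves that removed a record outside $P$, is at most $\tau$;*
- *the net changes $\gamma_p$ in the multiplicities of the patterns $p\in P$ satisfy $\sum_p|\gamma_p|\le\tau$.*

PROOF. The curator keeps a pool $O\subseteq P$, initially $P$, and offers those of its patterns that are present. After one removal, $O$ still holds at least $k\lambda$ light records, so the offer is legal.

The number of records in $O$ rises by one if the removed record was outside $O$, and is otherwise unchanged. Suppose that it reaches $k\lambda+k$ while no pattern of $O$ is heavy. The curator then discards patterns of least multiplicity from $O$, one at a time, until the number drops. The result is again a pool.

A discard from a set of $j$ patterns takes at most $k(\lambda+1)/j$ records out of $O$, and each $j\le U$ occurs at most once. The number of moves that remove a record outside $O$ is therefore at most
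$$k+k(\lambda+1)\sum_{j\le U}\frac1j\ \le\ k+k(\lambda+1)u\ \le\ 2k\lambda u.$$
This gives the first claim. For the second, $\sum_p|\gamma_p|$ is at most the initial plus the current number of records in $P$, which is at most $2k(\lambda+1)+2k\lambda u\le\tau$. □

We call such a sequence of moves a *stage*, and call $v=\sum_{p\in P}\gamma_pp$ its *effect*. A stage need not end, but the bounds hold throughout it. Its moves preserve the total mass.

### 6.2 Scheduling the Stages

**Opening.** While there are fewer than $\lambda$ heavy patterns, the total mass is at least $2k\lambda$. There are then more than $k\lambda$ light records, and the curator runs a stage on any pool. At most $\lambda$ stages are needed, each moving the counts by at most $2\tau$. All positions are large.

Let $D_1$ be the position after the opening. From $D_1$ on, every position has at least $\lambda$ heavy patterns and is large. Everything below refers to play from $D_1$. We append a coordinate equal to 1 to each pattern, so that patterns lie in $\{0,1\}^d$, and set
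$$\phi=64du,\qquad m=\phi\tau u,\qquad b=8m,\qquad B=6ub\phi=384\,bdu^2.$$

At most one stage runs at a time. A move outside all stages is *ordinary*. In an ordinary move the curator offers $\lambda$ heavy patterns, to be specified in Section 6.4.

**Levels.** A removed record is *logged* unless its pattern is in the pool of the running stage. Different removals count as different logged records.

There are $u$ *levels*. Each level passes through a sequence of *phases*, grouped into consecutive *blocks* of $\phi$ phases. Each phase has a set $\Gamma$ of patterns, fixed when the phase opens.

Every logged record is *received* by level 1. A record received by level $\ell$ is *covered* if its pattern is in the current set $\Gamma$ of that level. Otherwise it is immediately received by level $\ell+1$, or is *lost* if $\ell=u$.

**Scores and ranks.** Let $\mathcal H$ be the family of subsets of the $U$ possible patterns that are cut out by halfspaces. Halfspaces in $\mathbb R^N$ have VC dimension $d$, so Sauer's lemma [20] gives
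$$|\mathcal H|\le\sum_{i\le d}\binom Ui\le(U+1)^d\le2^{du}.$$

Fix a level and $H\in\mathcal H$. Let $a_H$ count the records in $H$ covered during the closed phases of this level. Let $f_H$ count the patterns in $H$ made heavy by the stages of those phases. Define
$$\Psi_H=2^{a_H/(4b)-f_H},\qquad \mathrm{score}(p)=\sum_{H\ni p}\Psi_H.$$

Each pattern also has a *rank*, initially 1, which is shared by all levels and never decreases.

**Opening a phase at level $\ell$.** Form the symmetric convex body
$$Z=[-m/U,\ m/U]^d+\sum_t[-t,t],\tag{1}$$
where $t$ ranges over the records received in earlier phases of the same block, and $[-t,t]$ is a line segment. A pattern $p$ is *affordable* in this phase if $mp\in Z$. List the affordable light patterns of rank at most $\ell$ in order of decreasing score.

- If the list holds at most $k\lambda$ records, give all its patterns rank $\ell+1$ and set $\Gamma=\emptyset$.
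- Otherwise, let $P$ be its shortest prefix holding more than $k\lambda$ records. Give the patterns of $P$ rank $\ell+1$, let $\Gamma$ be the rest of the list, and start a stage on $P$.

All levels open their first phases at $D_1$. Since $U\ge\lambda>1$, no pattern is affordable then, and no stage starts.

**Closing a phase.** A phase is *due* once it has received $b$ records. Between moves, as long as no stage is running and some phase is due, the curator closes one that has been due longest and opens the next phase of that level. In particular, a phase closes only after its own stage has ended.

### 6.3 Analysis of the Schedule

The next four lemmas hold at all times between moves, whichever heavy patterns are offered in ordinary moves.

**LEMMA 2.** *Every phase receives at most $2b$ records. There are at most $U$ stages and at most $2\tau U$ logged records.*

PROOF. A due phase waits for at most the running stage and one stage of each other level. No ordinary move occurs meanwhile. It thus receives at most $u\tau\le b$ further records.

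Each finished stage makes a new pattern heavy, and a running stage has a pattern that is still light. So there are at most $U$ stages, and each logs at most $\tau$ records. The number of light records starts below $kU$, never increases, and decreases in each ordinary move. Hence at most $\tau U+kU\le2\tau U$ records are logged. □

**LEMMA 3.** *At most $b\phi$ records are lost.*

PROOF. Let $n_\ell$ be the number of records received by level $\ell$, and let $n_{u+1}$ be the number lost. Fix $\ell\le u$ and put $\pi=n_\ell/b+1$. Every level $\ell'\ge\ell$ has opened at most $\pi$ phases.

Consider a record that level $\ell$ receives and does not cover. Its pattern was light when the phase opened. So either the pattern has rank above $\ell$ when the record is removed, or it is unaffordable. We count the two cases separately.

*Rank above $\ell$.* Each such removal uses up a light record of rank above $\ell$. The supply of these records grows only when a phase of a level $\ell'\ge\ell$ raises ranks, or when its stage replaces a record from outside its pool. Stages of lower levels add records only to patterns of rank at most $\ell$. By Lemma 1, each phase supplies at most $\tau$ records. This case therefore occurs at most $u\tau\pi\le m\pi$ times.

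*Unaffordable records.* Call a phase *wide* if it receives at least $m$ unaffordable records. Let $Z$ be its body (1), and suppose that $mt\notin Z$. By symmetry and convexity, every chord of $Z$ parallel to $t$ has length at most $2m\|t\|_2$. Write $\mathrm{pr}$ for orthogonal projection along $t$. Every convex body $Z'\supseteq Z$ then satisfies
$$\mathrm{vol}(Z'+[-t,t])=\mathrm{vol}(Z')+2\|t\|_2\,\mathrm{vol}_{d-1}(\mathrm{pr}\,Z')\ \ge\ \mathrm{vol}(Z')+\mathrm{vol}(Z)/m.$$
Adding the segments of a wide phase therefore at least doubles the volume.

A block receives at most $2b\phi$ records, so its body stays inside the cube of half-width $m/U+2b\phi$. The number of wide phases in a block is consequently at most
$$d\log_2(1+16\phi U)\le d\log_2(1+512u2^u)\le7du\le\phi/8.$$
Level $\ell$ has at most $\pi/\phi+1$ blocks. Its wide phases thus receive at most $b\pi/4+b\phi/4$ records. Its other phases receive at most $m\pi$ unaffordable records.

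Combining the cases and using $b=8m$, we get
$$n_{\ell+1}\le\frac{b\pi}2+\frac{b\phi}4\le\frac{n_\ell}2+\frac{3b\phi}8.$$
By Lemma 2, $n_{u+1}\le2\tau U2^{-u}+3b\phi/4\le b\phi$. □

The next proof uses the potential of Erdős and Selfridge [13], in a biased form in the spirit of Beck [6].

**LEMMA 4.** *If $H\in\mathcal H$ contains fewer than $\lambda$ heavy patterns, then it contains at most $53\,bdu^2$ covered records.*

PROOF. Fix a level. We show that closing a phase does not increase $\sum_H\Psi_H$. A phase without a stage changes nothing. Otherwise, let $f$ be the pattern made heavy, and let $t_1,\dots,t_g$ be the covered records. Then $g\le2b$, and $\mathrm{score}(t_i)\le\mathrm{score}(f)$ by the choice of the pool.

If $g_H$ of these records lie in $H$, then $\Psi_H$ is multiplied by
$$2^{g_H/(4b)-\mathbf 1[f\in H]}\le1+\frac{g_H}{4b}-\frac{\mathbf 1[f\in H]}2.$$
The sum therefore changes by at most
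$$\frac1{4b}\sum_i\mathrm{score}(t_i)-\frac12\,\mathrm{score}(f)\le0.$$

It follows that $\Psi_H\le2^{du}$, that is, $a_H\le4b(f_H+du)$. The open phase covers at most $2b$ further records.

Different stages make different patterns heavy. So, for the given $H$, the numbers $f_H$ of all levels add up to less than $\lambda$. Summing over the levels gives at most $4b\lambda+4bdu^2+2bu\le53\,bdu^2$ covered records. □

Call a logged record *settled* if it is covered and every block that received it has closed.

**LEMMA 5.** *Each record can be given a permanent weight $\omega_t\in[0,2]$ when it settles, so that*
$$\sum_{t\text{ logged}}t-\sum_{\text{stages}}v=\sum_{t\text{ settled}}\omega_t\,t+R,\qquad\|R\|_\infty\le B.$$

PROOF. Give each logged record the initial weight 1. Suppose that a block with $g\le\phi$ stages closes. Let $Z^*$ be the body (1) formed from all records that the block received. All patterns in its pools lie in $Z^*/m$. By Lemma 1, the sum of the effects of its stages lies in $(g\tau/m)Z^*$. This sum can therefore be written as
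$$\xi+\sum_t\alpha_t\,t,\qquad\|\xi\|_\infty\le g\tau/U,\qquad|\alpha_t|\le\phi\tau/m=1/u,$$
where $t$ ranges over the records that the block received. Subtract $\alpha_t$ from the weight of each such $t$.

A record is received by at most $u$ blocks, so its weight stays in $[0,2]$. It no longer changes once the record is settled.

The remainder $R$ has four parts.

- The records of open blocks number at most $2ub\phi$, and each has weight at most 2.
- The lost records number at most $b\phi$, and each has weight at most 2.
- The vectors $\xi$ have total norm at most $\tau$, because there are at most $U$ stages.
- The effects of the stages in open blocks have total norm at most $u\phi\tau=m$.

Hence $\|R\|_\infty\le4ub\phi+2b\phi+\tau+m\le B$. □

### 6.4 Choosing the Ordinary Moves

An ordinary move will be either a *repayment* or a *free move*. The curator maintains numbers $\beta_t\in[0,2]$ for the settled records and $\mu_f\in[0,1]$ for the heavy patterns, such that
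$$\sum_{t\text{ settled}}\omega_t\,t-\sum_{\text{repayments}}s=\sum_t\beta_t\,t+\sum_f\mu_f\,f.\tag{2}$$
Here $s$ is the pattern added in the move. A newly settled record gets $\beta_t=\omega_t$, and each heavy pattern starts with $\mu_f=0$.

Before each ordinary move, the curator rewrites the right side of (2) without changing its value. It first maximizes $\sum_f\mu_f$, allowing each $\beta_t$ to decrease down to 0 and each $\mu_f$ to range over $[0,1]$. It then fixes $\beta$ and moves $\mu$ to a vertex of the remaining feasible set.

The second step preserves $\sum_f\mu_f$, because the last coordinate of every pattern is 1. There are $d$ equality constraints, so it leaves at most $d$ of the $\mu_f$ strictly between 0 and 1.

If at least $\lambda$ patterns now have $\mu_f=1$, the curator offers $\lambda$ of them and resets $\mu_s$ to 0 for the chosen pattern $s$. This is a repayment, and it preserves (2). Otherwise the curator offers any $\lambda$ heavy patterns. This is a free move.

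PROOF OF THEOREM 4. All offers are legal and all positions are large, so it remains to bound the drift. Put $S=\sum_t\beta_t+\sum_f\mu_f$. We first show that $S\le B$ just before a free move.

At that moment, the convex hulls of $\{t:\beta_t>0\}$ and $\{f\text{ heavy}:\mu_f<1\}$ are disjoint. A common point would let us transfer a little weight from $\beta$ to $\mu$, contrary to maximality. Hence some $H\in\mathcal H$ contains the first set and misses the second.

Every heavy pattern in $H$ has $\mu_f=1$, so $H$ contains fewer than $\lambda$ heavy patterns. Lemma 4 gives $\sum_t\beta_t\le106\,bdu^2$. Also $\sum_f\mu_f\le\lambda+d$. Thus $S\le B$.

Next, by Lemma 5 and (2), every position $D$ reached from $D_1$ satisfies
$$x(D_1)-x(D)=\sum_t\beta_t\,t+\sum_f\mu_f\,f-\sum_{\text{free moves}}s+R.\tag{3}$$
Let $F$ be the number of free moves so far. Moves preserve the number of records, so the last coordinate of (3) gives $|S-F|\le B$.

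Just before a free move we therefore have $F\le2B$. It follows that $F\le2B+1$ and $S\le3B+1$ at all times.

Apart from $R$, the right side of (3) is a difference of two nonnegative vectors with entries at most $3B+1$. So $\|x(D_1)-x(D)\|_\infty\le4B+1$. Including the opening, the drift is at most $4B+1+2\lambda\tau\le5B$. Finally, $b=49152\,kd^2u^4$, which gives $5B<10^8kd^3u^6=\rho$. □

## 7. RELATED WORK

The closest work is that of Li and Li [19], from which we take semantic k-anonymity, columnization and noisy count publishing. Li, Qardaji and Su [18] showed that sampling, followed by a fixed recoding and suppression, is differentially private. Gehrke et al. [14] generalized this through crowd-blending privacy. Theorem 1 applies to the fixed-recoding algorithm of [18] and to all $(k,0)$-crowd-blending algorithms. Aggarwal [1] described the curse of dimensionality for syntactic k-anonymity.

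Both [19] and [14] also define relaxed notions that allow a factor $e^\epsilon$ between the output distributions. Pure differential privacy already satisfies those. Our results concern the exact notion, which is the one guaranteed by [19, Theorem 5].

For one column, Desfontaines et al. [11] determined the optimal probability of publishing a value, and Cohen et al. [9] gave optimal schemes that also report frequencies. Gopi et al. [16] and Harrison and Manurangsi [17] treat users who contribute several values. Dagan and Kur [10] and Ghazi et al. [15] obtained the optimal order of the maximum error for many counting queries. These methods are far more accurate than ours, but they do not provide semantic k-anonymity for a joint release of several columns.

Several of our tools are borrowed. The $N+1$ shifted grids are a standard device [8], and related roundings are studied in [21]. Keeping only $d$ fractional coefficients is the method of Bárány and Grinberg [5]. The volume argument in Lemma 3 resembles the one for barycentric spanners [4]. The proof of Theorem 1(b) follows the conditioning argument used for locally private sums [7].

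Potentials as in Lemma 4 are also used in discrepancy games [2], where the resulting bounds grow with the square root of the set sizes. Combining such a potential with exact repayment and with the levels of Section 6.2 is what removes this growth in our game.

## 8. CONCLUSIONS AND FUTURE WORK

We have shown that the two guarantees of noisy count publishing can be given for all columns together, with error polynomial in the total size of their domains. For binary columns this is exponentially better than any $(k,0)$-crowd-blending algorithm. The gain comes from letting a record's crowd depend on the dataset.

Several questions remain. First, we do not know whether a polynomial-time algorithm can achieve polynomial error. Second, for $c$ binary columns the optimal exponent of $c$ is known only to lie between $1/2$ and $11$. Third, for sparse data it would be valuable to have error polynomial in $c^*$ and $\log N$, which Theorem 3 does not give.

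## APPENDIX

**Proof of Theorem 1(b).**

PROOF. Suppose that the error is at most $T$. Let $D$ consist of $n=\lfloor2^{c/2}/4\rfloor$ independent uniform tuples. By averaging, some fixed $(k,0)$-crowd-blending algorithm $A$ is within $T$ of $x(D)$ with probability at least $2/3$. The tuples are distinct except with probability at most $n^2/2^{c+1}\le1/32$.

Label each tuple by its blending class if that class has at least two members, and by $*$ otherwise. When the records are distinct, those labeled $*$ can be deleted one by one without changing the output distribution. The others can be replaced by fixed representatives of their classes. Hence an estimator that sees only the labels is within $T$ of $x(D)$ with probability at least $2/3-1/32>0.6$.

Given its label, a tuple $t$ is uniform on a set. The sum $\sum_j\mathrm{Var}(t_j\mid\text{label})$ is half the expected Hamming distance between two independent draws from that set. It is at least $1/4$ if the set has two or more members. Only the label $*$ can have a set with one member, and in that case it has probability $2^{-c}\le1/2$. So some coordinate $j$ satisfies
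$$\mathbb E\,\mathrm{Var}(t_j\mid\text{label})\ge\frac1{8c}.$$

Given all labels, $x_j(D)$ is a sum of independent bits. Its conditional variance $V$ is a sum of $n$ independent terms in $[0,1/4]$, and $\mathbb EV\ge n/(8c)$. By Chebyshev's inequality, $V\ge n/(16c)$ except with probability at most $8c/n$, which tends to 0.

By the Berry–Esseen theorem, a sum of independent bits with variance $V$ lies in any given interval of length $2T$ with probability $O((T+1)/\sqrt V)$. Therefore
$$0.6\le o(1)+O\big((T+1)\sqrt{c/n}\big),$$
and $T=\Omega(2^{c/4}/\sqrt c)$. □
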